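\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}\,}
\renewcommand{\d}{\mathrm d}
\newcommand{\nm}[1]{[\![#1]\!]}

\title{A critical level of exploration in a non-zero-sum mean-variance game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a game between two mean-variance agents who care about relative wealth and randomize their actions under Choquet regularizers. Each agent trades one asset with constant coefficients, and the two assets may differ. The game has an explicit time-consistent Nash equilibrium, and we ask whether it survives when a small bonus is added to the terminal rewards. The answer is decided by an index $\kappa_c$ computed from a $2\times2$ matrix. If $\kappa_c<1$, every sufficiently small $C^{2+\alpha}$ bonus admits a locally unique $C^\alpha$ feedback equilibrium. If $\kappa_c>1$, there are arbitrarily small such bonuses that admit no $C^\alpha$ feedback equilibrium on any horizon. Enough exploration always brings the index below one, and for identical agents we find the critical exploration weight in closed form. A second index $\kappa_d$, equal to $\kappa_c$ for independent assets, governs the game with time step $\Delta$ and bounded policies. Suppose that the market is known and that a small smooth periodic bonus is observed with noise. If $\kappa_d<1$, the equilibrium policy can be learned at a polynomial rate independent of $\Delta$. If $\kappa_d>1$, a fixed accuracy requires $e^{c/\Delta}$ episodes in the worst case.
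\end{abstract}

\section{Introduction}

The mean-variance criterion is time-inconsistent, and a standard response is to look for an equilibrium among the successive selves of the investor; see Basak and Chabakauri (2010) and Bj\"ork et al.\ (2017). Dai et al.\ (2023) combined this approach with the continuous-time reinforcement learning (RL) framework of Wang et al.\ (2020), in which actions are randomized and randomness is rewarded. Guo et al.\ (2025) extended it to two competing agents who trade a common asset and use the Choquet regularizers of Han et al.\ (2023). They obtained an explicit Nash equilibrium and designed an algorithm to learn it.

An explicit equilibrium can be learned only if it is stable, because a learner works with slightly wrong rewards and value functions. Guo et al.\ (2025) prove convergence of policy iteration within an affine family of policies, and they name the stability of learning as a main direction for further work. Their formula raises a second question. The mean of the equilibrium policy does not depend on the exploration weights, and a price taker sees all returns whatever he does. It is therefore unclear what exploration contributes. We show that the two questions are linked: \emph{competition can make the equilibrium ill-posed, and exploration above a critical level makes it well-posed.}

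We allow each agent to specialize in his own asset, as in Espinosa and Touzi (2015) and Lacker and Zariphopoulou (2019), and we keep the market coefficients constant. For deterministic differential games, Bressan and Shen (2004) showed that the Hamilton--Jacobi system of a feedback Nash equilibrium is generically ill-posed. Uncontrolled nondegenerate noise makes the system parabolic; see Bensoussan and Frehse (2000). Portfolio games lie outside both settings, since the agents control the volatility. Lei and Pun (2021) solve time-inconsistent games with controlled volatility under an ellipticity hypothesis on the system. Frei and dos Reis (2011) found a portfolio game without equilibrium, by a different mechanism based on quadratic backward stochastic differential equations. On the learning side, Huang et al.\ (2026) prove convergence of policy iteration for one time-inconsistent agent who controls only the drift, and Cao and Wang (2026) give an infinite-horizon Markov chain in which it fails. That strong regularization helps iterative schemes is known for mean field games (Cui and Koeppl, 2021). We know of no earlier result that locates an exact exploration threshold for the existence or the learning of equilibria in such games.

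The paper makes three contributions.

\textbf{Firstly}, we characterize when the explicit equilibrium is stable under $C^{2+\alpha}$ perturbations of the terminal rewards, except in the borderline case $\kappa_c=1$ (Theorem \ref{thm:1}). On the unstable side, what fails is the existence of a $C^\alpha$ feedback equilibrium, on every horizon. This happens although the diffusion is uniformly nondegenerate and each agent's local problem is strictly concave. Among policies that depend only on time and the wealth gap, we exclude all bounded, continuous, nondegenerate equilibria. This holds for every nonzero bonus in an unstable direction that vanishes on an interval, however small and smooth it is (Theorem \ref{thm:2}).

\textbf{Secondly}, we compute the threshold (Proposition \ref{prop:1}). Take identical agents with competition weight $k$, Sharpe ratio $\theta$ and asset correlation $\rho$. The critical normalized exploration weight $\lambda_c$ is given by
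\begin{equation}\label{eq:lc}
\lambda_c^2=\theta^2\,\frac{(1+|\rho|)\,\big(k+k^2(1-\rho)-1\big)^+}{(1-k^2)(1-k\rho)^3}.
\end{equation}
For independent assets and $\theta\ne0$, it is positive exactly when $k>(\sqrt5-1)/2$. The common Black--Scholes market of Guo et al.\ (2025) is stable for all positive exploration weights. However, any difference between two positive Sharpe ratios makes it unstable for small weights.

\textbf{Thirdly}, we prove a phase transition for learning (Theorems \ref{thm:3} and \ref{thm:4}). We consider the game with time step $\Delta$, bounded policies, a known market and an unknown small periodic bonus. If $\kappa_d<1$, a number of episodes that is polynomial in the accuracy and independent of $\Delta$ suffices. If $\kappa_d>1$, every algorithm needs exponentially many episodes in $1/\Delta$ to reach a fixed accuracy. For independent assets the two thresholds coincide.

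Several of our techniques come from the theory of partial differential equations. Obstructions to nonlinear Cauchy problems of the kind in Theorem \ref{thm:1} are discussed by M\'etivier (2005). That solvability forces analyticity is known for vortex sheets (Lebeau, 2002; Wu, 2006), and we prove our version with the parameter trick of Angenent (1990), localized as in Escher et al.\ (2003). We use Fourier norms like those of Duchon and Robert (1988), and we pass from linear to nonlinear instability as in Guo and Strauss (1995).

Section \ref{sec:2} formulates the game. Section \ref{sec:3} derives the equilibrium system and the two indices. Section \ref{sec:4} treats existence in continuous time, Section \ref{sec:5} treats learning, and Section \ref{sec:6} concludes.

\section{Formulation of problem}\label{sec:2}

Throughout, $i\in\{1,2\}$ and $j$ is the other index. We write $C^\alpha$ and $C^{2+\alpha}$, $\alpha\in(0,1)$, for the H\"older spaces of bounded functions. For functions of time and space these are the parabolic spaces, and $W^{1,2}_p$ is the parabolic Sobolev space. Positive constants $c,C$ may change from line to line.

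\subsection{Exploratory wealth process}

Agent $i$ trades a risk-free asset and a risky asset with Sharpe ratio $\theta_i\in\R$, driven by a Brownian motion $B_i$. We assume $\d\langle B_1,B_2\rangle=\rho\,\d t$ with $\rho\in[-1,1]$. His action is the discounted amount invested multiplied by the volatility. If he draws it from a distribution $\Pi_i$ with mean $\mu_i$ and standard deviation $\sigma_i$, his exploratory wealth follows
\begin{equation}\label{eq:X}
\d X_i=\mu_i(\theta_i\,\d t+\d B_i)+\sigma_i\,\d\overline B_i .
\end{equation}
Here $\overline B_1,\overline B_2$ are Brownian motions independent of each other and of $(B_1,B_2)$. The case $\rho=1$, $\theta_1=\theta_2$ is the Black--Scholes model of Guo et al.\ (2025). Put $\pi_i=(\mu_i,\sigma_i)$ and $\pi=(\pi_1,\pi_2)$. The drift and covariance of $X=(X_1,X_2)$ are
\[
b(\pi)=\begin{pmatrix}\theta_1\mu_1\\ \theta_2\mu_2\end{pmatrix},\qquad
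\Sigma(\pi)=\begin{pmatrix}\mu_1^2+\sigma_1^2&\rho\mu_1\mu_2\\ \rho\mu_1\mu_2&\mu_2^2+\sigma_2^2\end{pmatrix}.
\]

\subsection{Objective function}

Let $h_i$ be continuous and concave on $[0,1]$, with $h_i(0)=h_i(1)=0$ and the normalization $\|h_i'\|_2=1$. The Choquet regularizer is $\Phi_{h_i}(\Pi)=\int_\R h_i(\Pi([x,\infty)))\,\d x$.

\begin{lemma}[Liu et al., 2020]\label{lem:1}
If $\Pi$ has mean $\mu$ and standard deviation $\sigma$, then $\Phi_{h_i}(\Pi)\le\sigma$. Equality holds if and only if its quantile function is
\begin{equation}\label{eq:shape}
Q_\Pi(p)=\mu+\sigma h_i'(1-p)\quad\text{for a.e. }p\in(0,1).
\end{equation}
\end{lemma}

Fix $k_i\in(0,1)$ and $\gamma_i,\lambda_i>0$, and put $\ell_1=(1,-k_1)$, $\ell_2=(-k_2,1)$. A \emph{bonus} is a $C^2$ function $f:\R^2\to\R^2$ that is bounded together with its first two derivatives. Agent $i$ receives $Z_i=\ell_i\cdot X(T)+f_i(X(T))$, and his objective is
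\[
J_i(t,x;\Pi)=\E_{t,x}\Big[Z_i+\int_t^T\lambda_i\Phi_{h_i}(\Pi_i)\,\d s\Big]-\frac{\gamma_i}2\var_{t,x}[Z_i].
\]
For $f=0$ this is the criterion of Guo et al.\ (2025). A bonus can be a prize for outperforming the opponent, or an error in the rewards.

A feedback profile $\Pi(t,x)$ on $[t_0,T]\times\R^2$ is \emph{admissible} if $\mu_i$, $\sigma_i$ and $\Phi_{h_i}(\Pi_i)$ are bounded and continuous, and $\inf\sigma_i>0$. Then \eqref{eq:X} has a unique weak solution (Stroock and Varadhan, 1979).

\begin{definition}
Let $\Pi^{i,v,\epsilon}$ be the profile in which Agent $i$ uses the fixed distribution $v$ on $[t,t+\epsilon)$, and which otherwise agrees with $\Pi$. An admissible profile is a \emph{time-consistent Nash equilibrium} on $[t_0,T]$ if
\[
\liminf_{\epsilon\downarrow0}\epsilon^{-1}\big(J_i(t,x;\Pi)-J_i(t,x;\Pi^{i,v,\epsilon})\big)\ge0
\]
for both $i$, all $(t,x)\in[t_0,T)\times\R^2$ and all $v$ with finite positive variance. It is a \emph{$C^\alpha$ equilibrium} if also $\pi\in C^\alpha$.
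\end{definition}

\section{Time-consistent Nash equilibrium}\label{sec:3}

\subsection{Verification theorem}

Define
\[
H_i(\pi;p,q,M)=b(\pi)\cdot p+\tfrac12\tr\big(\Sigma(\pi)(M-\gamma_iqq^\top)\big)+\lambda_i\sigma_i .
\]
The extended Hamilton--Jacobi--Bellman system is
\begin{equation}\label{eq:HJB}
\begin{gathered}
\partial_tV_i+H_i(\pi;\nabla V_i,\nabla g_i,D^2V_i)=0,\qquad
\partial_tg_i+b(\pi)\cdot\nabla g_i+\tfrac12\tr(\Sigma(\pi)D^2g_i)=0,\\
V_i(T,x)=g_i(T,x)=\ell_i\cdot x+f_i(x),
\end{gathered}
\end{equation}
where $\pi_i$ maximizes $H_i$ given $\pi_j$. Put $\Gamma^i=\gamma_i\nabla g_i\nabla g_i^\top-D^2V_i$. For $\sigma_i>0$ the maximization is equivalent to
\begin{equation}\label{eq:FOC}
\Gamma^i_{ii}\,\sigma_i=\lambda_i,\qquad \Gamma^i_{ii}\,\mu_i+\rho\,\Gamma^i_{12}\,\mu_j=\theta_i\,\partial_{x_i}V_i .
\end{equation}
To prove non-existence we need the necessity of this system as well as its sufficiency.

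\begin{lemma}\label{lem:2}
(i) Let $\Pi$ be an equilibrium, $V_i=J_i(\cdot;\Pi)$ and $g_i=\E_{t,x}Z_i$. Then $\Pi_i$ has the form \eqref{eq:shape}. Moreover, $V_i,g_i\in W^{1,2}_{p,\mathrm{loc}}([t_0,T]\times\R^2)$ for all $p<\infty$, and \eqref{eq:HJB}--\eqref{eq:FOC} hold almost everywhere.

(ii) Let $\Pi$ be admissible and of the form \eqref{eq:shape}. Suppose that $V_i,g_i\in C^{1,2}$ have bounded first and second space derivatives and satisfy \eqref{eq:HJB}--\eqref{eq:FOC}. Then $\Pi$ is an equilibrium.
\end{lemma}

\begin{proof}
Take any admissible profile. The coefficients are continuous and uniformly elliptic, and the terminal data are $C^2$. Hence the conditional expectations of $Z_i$, $Z_i^2$ and $\int_t^T\Phi_{h_i}(\Pi_i)\d s$ are $W^{1,2}_{p,\mathrm{loc}}$ solutions of their Kolmogorov equations (Stroock and Varadhan, 1979; Ladyzhenskaya et al., 1968, Chapter IV). Combining the three equations gives \eqref{eq:HJB}, with $\lambda_i\Phi_{h_i}(\Pi_i)$ in place of $\lambda_i\sigma_i$. Both $V_i$ and $g_i$ grow at most linearly.

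By the law of total variance,
\[
J_i(t,x;\Pi^{i,v,\epsilon})=\E V_i(t+\epsilon,X_{t+\epsilon})-\frac{\gamma_i}2\var\,g_i(t+\epsilon,X_{t+\epsilon})+\epsilon\lambda_i\Phi_{h_i}(v).
\]
A function in $W^{1,2}_p$ with $p$ large has a parabolic second-order Taylor expansion at almost every point (Crandall et al., 1998). Take such a point at which the equations hold. Let $\pi^v$ be $\pi(t,x)$ with $\pi_i$ replaced by the mean and standard deviation $(\mu_v,\sigma_v)$ of $v$. The increment of $X$ has fourth moment $O(\epsilon^2)$, so $\epsilon^{-1}(J_i(t,x;\Pi^{i,v,\epsilon})-V_i(t,x))$ converges to
\[
H_i(\pi^v)-H_i(\pi)+\lambda_i\big(\Phi_{h_i}(v)-\sigma_v\big)-\lambda_i\big(\Phi_{h_i}(\Pi_i)-\sigma_i\big).
\]
By Lemma \ref{lem:1}, this is nonpositive for every $v$ exactly when $\Phi_{h_i}(\Pi_i)=\sigma_i$ and $\pi_i$ maximizes $H_i$. The first condition extends to all points by continuity. This proves (i).

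In (ii), It\^o's formula shows that $g_i$ and $V_i-\frac{\gamma_i}2g_i^2+\int_{t_0}^t\lambda_i\sigma_i\,\d s$ are martingales along $X$. Thus $g_i=\E_{t,x}Z_i$ and $V_i=J_i(\cdot;\Pi)$, and the computation above applies at every point.
\end{proof}

\subsection{The explicit equilibrium and its symbol}

Let $Q_i(\pi)=H_i(\pi;\ell_i,\ell_i,0)$ and $D=1-k_1k_2\rho^2$. For $f=0$ we have the constant equilibrium $\pi^*$ with $\pi_i^*=(m_i,s_i)$, where
\[
m_i=\frac1D\Big(\frac{\theta_i}{\gamma_i}+\frac{k_i\rho\,\theta_j}{\gamma_j}\Big),\qquad s_i=\frac{\lambda_i}{\gamma_i}.
\]
For a general bonus, put $\tau=T-t$ and write
\[
V_i=\ell_i\cdot x+\tau Q_i(\pi^*)+W_i,\qquad g_i=\ell_i\cdot x+\tau\,b(\pi^*)\cdot\ell_i+G_i,\qquad U=(W,G)\in\R^4 .
\]
When $\nabla U$ and $D^2W$ are small, the linear system \eqref{eq:FOC} has a unique solution $\pi=\mathfrak p(\nabla U,D^2W)$. The function $\mathfrak p$ is real analytic, and $\mathfrak p(0)=\pi^*$. Then \eqref{eq:HJB} becomes
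\begin{equation}\label{eq:U}
\partial_\tau U=F(\nabla U,D^2U),\qquad U(0,\cdot)=(f,f),
\end{equation}
where $F$ is real analytic near $0$ and $F(0)=0$. The first two components $F^W$ do not involve $D^2G$.

We compute the principal symbol of \eqref{eq:U} at $0$. For $\xi\in\R^2$ let
\[
a(\xi)=\xi^\top\Sigma(\pi^*)\xi,\qquad p_i(\xi)=\xi_i(m_i\xi_i+\rho m_j\xi_j).
\]
By \eqref{eq:FOC}, the first-order response of $\pi$ to $D^2W_i=v_i\xi\xi^\top$ is the vector $\delta\pi=R(\xi)v$ defined by
\[
\gamma_i(\delta\mu_i-k_i\rho\,\delta\mu_j)=p_i(\xi)v_i,\qquad \gamma_i\,\delta\sigma_i=s_i\xi_i^2v_i .
\]
Let $E$ be the Jacobian at $\pi^*$ of $\pi\mapsto(Q_1,Q_2,b\cdot\ell_1,b\cdot\ell_2)$. The principal symbol is the $4\times4$ matrix
\[
\mathbf A(\xi)=\tfrac12a(\xi)I-\mathbf B(\xi),\qquad
\mathbf B(\xi)=-E\,(R(\xi),0)=\begin{pmatrix}B(\xi)&0\\ *&0\end{pmatrix}.
\]
At $\pi^*$ we have $\nabla_{\pi_i}Q_i=0$, $\partial_{\sigma_j}Q_i=-\gamma_ik_i^2s_j$ and $\partial_{\mu_j}Q_i=-k_ie_i$, where
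\[
e_i=\theta_j-\rho\theta_i+\gamma_ik_i(1-\rho^2)m_j .
\]
Therefore
\begin{equation}\label{eq:B}
B_{ii}(\xi)=\frac{k_1k_2\rho\,e_ip_i(\xi)}{\gamma_iD},\qquad
B_{ij}(\xi)=\frac{k_ie_ip_j(\xi)}{\gamma_jD}+\frac{\gamma_i}{\gamma_j}k_i^2s_j^2\xi_j^2 .
\end{equation}
We write $A=\frac12aI-B$ for the upper left block of $\mathbf A$.

\begin{definition}
Let $\Lambda\subset\mathbb C$ be the compact set of all eigenvalues of $2B(\xi)/a(\xi)$, $\xi\ne0$. The \emph{continuous} and \emph{discrete indices} are
\[
\kappa_c=\max_{\beta\in\Lambda}\mathrm{Re}\,\beta,\qquad
\kappa_d=\sup_{\beta\in\Lambda,\ y>0}\frac{\log|1+\beta y|}{y}.
\]
\end{definition}

Letting $y\to0$ and $y\to\infty$ shows that $\max(0,\kappa_c)\le\kappa_d$, and clearly $\kappa_d\le\max_\Lambda|\beta|$. Moreover, $\kappa_c<1$ means that all eigenvalues of $A(\xi)$, $\xi\ne0$, have positive real part. Similarly, $\kappa_c>1$ means that one of them has negative real part.

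\subsection{The critical exploration weight}

\begin{proposition}\label{prop:1}
(i) With the other parameters fixed, $\kappa_c\le\kappa_d<1$ whenever $\lambda_1$ and $\lambda_2$ are both large enough.

(ii) If $\rho=0$, then $\kappa_c=\kappa_d=\kappa$, where
\[
\kappa^2=k_1k_2\Big(\frac{\theta_2^2}{\theta_2^2+\lambda_2^2}+\frac{k_1\gamma_1}{\gamma_2}\Big)\Big(\frac{\theta_1^2}{\theta_1^2+\lambda_1^2}+\frac{k_2\gamma_2}{\gamma_1}\Big).
\]

(iii) Suppose that the agents have the same parameters $\theta,k,\gamma,\lambda$, and let $\lambda_c\ge0$ be given by \eqref{eq:lc}. Then $\kappa_c<1$ if $\lambda>\lambda_c$, and $\kappa_c>1$ if $\lambda<\lambda_c$.

(iv) Let $\rho=1$. If $\theta_1=\theta_2$, then $\kappa_d\le k_1k_2<1$. If $\theta_1,\theta_2$ are positive and different, then $\kappa_c>1$ for all small $\lambda_1,\lambda_2$.

In each of the cases with $\kappa_c>1$ found in (ii)--(iv), there is $\xi$ with $\xi_1\xi_2\ne0$ and $\det A(\xi)<0$.
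\end{proposition}

\begin{proof}
(i) Put $\zeta_i=s_i\xi_i$ and normalize $|\zeta|=1$. Let $s_1,s_2\to\infty$. Uniformly in $\zeta$, we have $p_i\to0$ and $a\to1$, and the eigenvalues of $B$ approach $\pm k_1k_2|\zeta_1\zeta_2|$. Hence $\limsup\max_\Lambda|\beta|\le k_1k_2$.

(ii) Put $n_i=m_i^2+s_i^2$. Then $a=n_1\xi_1^2+n_2\xi_2^2$, $B_{ii}=0$ and
\[
B_{ij}=k_in_j\xi_j^2\Big(\frac{m_j^2}{n_j}+\frac{k_i\gamma_i}{\gamma_j}\Big).
\]
The eigenvalues of $B$ are $\pm\kappa\sqrt{n_1n_2}\,|\xi_1\xi_2|$, so $\Lambda=[-\kappa,\kappa]$. If $n_1\xi_1^2=n_2\xi_2^2$, then $\det A=(1-\kappa^2)a^2/4$.

(iii) Here $m=\theta/(\gamma(1-k\rho))$, $s=\lambda/\gamma$ and $e_i=\gamma m(1-\rho)(1+k)$. Put
\[
q=\frac{k(1+k)(1-\rho)}{1-k^2\rho^2},\qquad P=m^2(|\xi|^2+2\rho\xi_1\xi_2),\qquad S=s^2|\xi|^2 .
\]
Then $a=P+S$, $B_{ii}=k\rho qmp_i$ and $B_{ij}=qmp_j+k^2s^2\xi_j^2$. Define
\[
2\nu_1=\big(1-q(1+k\rho)\big)P+(1-k^2)S,\qquad 2\nu_2=\big(1+q(1-k\rho)\big)P+(1+k^2)S .
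\]
Direct expansion gives $\tr A=\nu_1+\nu_2$ and
\[
\det A=\nu_1\nu_2+\tfrac14(\xi_1^2-\xi_2^2)^2\big[(qm^2+k^2s^2)^2-(k\rho qm^2)^2\big].
\]
The bracket is nonnegative and $\nu_2>0$. We also have
\[
q(1+k\rho)-1=\frac{k+k^2(1-\rho)-1}{1-k\rho},\qquad 0\le P\le m^2(1+|\rho|)|\xi|^2,
\]
and the upper bound for $P$ is attained at one of $\xi=(1,\pm1)$. If $\lambda>\lambda_c$, then $\nu_1>0$ for all $\xi\ne0$, so $A$ has positive trace and determinant. If $\lambda<\lambda_c$, then $\det A=\nu_1\nu_2<0$ at that point $(1,\pm1)$.

(iv) If $\theta_1=\theta_2$, then $e_i=0$. The eigenvalues of $B$ are $\pm k_1k_2s_1s_2|\xi_1\xi_2|$, while $a\ge2s_1s_2|\xi_1\xi_2|$.

Now let $\theta_1\ne\theta_2$ be positive, so that $m_1,m_2>0$. Evaluate \eqref{eq:B} at $s_1=s_2=0$ and $|\xi|=1$. With $u=m_1\xi_1+m_2\xi_2$, we have $a=u^2$, $\tr B=O(u)$ and
\[
\det A=\frac{k_1k_2(\theta_1-\theta_2)^2}{\gamma_1\gamma_2(1-k_1k_2)}\,\xi_1\xi_2\,u^2+O(|u|^3).
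\]
Near $u=0$ the product $\xi_1\xi_2$ is negative and bounded away from zero. So $\det A(\xi)<0$ for small $u\ne0$, and this persists for small $s_1,s_2$.
\end{proof}

The mechanism is easiest to see for identical agents with $\rho=0$ and $\xi=(1,-1)$. Suppose that both continuation values are locally convex in the wealth gap. Each agent gains from the convexity, at a rate proportional to $m^2+s^2$. Each also takes more risk, which costs his opponent $k(1+k)m^2+k^2s^2$ in the same units. If the cost exceeds the gain, the backward evolution of $W_1+W_2$ is anti-diffusive. Exploration helps because it adds $s^2$ to the gain and only $k^2s^2$ to the cost. For $k=0.8$, the standard deviation of the policy must exceed about $1.11$ times the absolute value of its mean.

\begin{remark}
For exponential utility without exploration, the certainty equivalents solve the first equation in \eqref{eq:HJB} with $g_i=V_i$ and $\lambda_i=0$. The principal symbol is again $A$, with $s_i=0$. Thus the two-player system of Lacker and Zariphopoulou (2019), written in our parameters, is not parabolic for identical agents with $\theta\neq0$ and $k+k^2(1-\rho)>1$.
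\end{remark}

\section{Well-posedness and non-existence}\label{sec:4}

We use the following classical result (Solonnikov, 1965; Ladyzhenskaya et al., 1968, Chapter VII). Let $\mathcal L$ be a second-order system with constant coefficients. Suppose that the eigenvalues of its principal symbol have positive real parts for $\xi\ne0$. Then, on every finite time strip, the map
\begin{equation}\label{eq:iso}
Y\mapsto(\partial_\tau Y-\mathcal LY,\ Y(0,\cdot))
\end{equation}
is an isomorphism from $C^{2+\alpha}$ onto $C^\alpha\times C^{2+\alpha}$, and from $W^{1,2}_p$ onto $L^p\times W_p^{2-2/p}$ for $2<p<\infty$.

\subsection{General feedback policies}

\begin{theorem}\label{thm:1}
Let $\alpha\in(0,1)$.

(i) Suppose that $\kappa_c<1$. For every $T$ there are $\epsilon_0,\delta_0,C>0$ such that each bonus with $\|f\|_{C^{2+\alpha}}\le\epsilon_0$ has exactly one $C^\alpha$ equilibrium on $[0,T]$ with $\|\pi-\pi^*\|_{C^\alpha}\le\delta_0$. This equilibrium satisfies $\|\pi^f-\pi^{\tilde f}\|_{C^\alpha}\le C\|f-\tilde f\|_{C^{2+\alpha}}$.

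(ii) Suppose that $\kappa_c>1$. There is $f\in C^{2+\alpha}$ such that, for all $\epsilon\ne0$ and $t_0<T$, the game with bonus $\epsilon f$ has no $C^\alpha$ equilibrium on $[t_0,T]$.
\end{theorem}

\begin{proof}
Consider first any $C^\alpha$ equilibrium with $f\in C^{2+\alpha}$. For fixed $\pi$, \eqref{eq:HJB} is a linear equation for $G_i$, followed by a linear equation for $W_i$. The scalar Schauder estimates give $U\in C^{2+\alpha}$. They also give
\begin{equation}\label{eq:sch}
\|U\|_{C^{2+\alpha}}\le C(\|f\|_{C^{2+\alpha}}+\|\pi-\pi^*\|_{C^\alpha})
\end{equation}
when the two norms on the right are small.

(i) The map $U\mapsto(\partial_\tau U-F(\nabla U,D^2U),U(0,\cdot))$ is smooth near $0\in C^{2+\alpha}$. Its derivative at $0$ has the form \eqref{eq:iso}. The eigenvalues of the symbol $\mathbf A$ are $a/2$ and $(1-\beta)a/2$ with $\beta\in\Lambda$, so this derivative is an isomorphism. By the inverse function theorem, \eqref{eq:U} has a locally unique solution that is Lipschitz in $f$. By Lemma \ref{lem:2}(ii), $\mathfrak p(\nabla U,D^2W)$ is an equilibrium. Local uniqueness follows from \eqref{eq:sch} and Lemma \ref{lem:2}(i).

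(ii) Choose $\xi$ such that $A(\xi)$ has an eigenvalue with negative real part. Surround all such eigenvalues by a contour in the open left half-plane. Let $P(\eta)$ be the corresponding spectral projection of $A(\eta)$, which is smooth for $\eta$ near $\xi$. Choose $w\in\R^2$ with $P(\xi)w\ne0$. Set $f(x)=w\varphi(\xi\cdot x)$, where $\varphi\in C^{2+\alpha}$ equals $z_+^{2+\alpha}$ near $0$.

Suppose that $\epsilon f$ has a $C^\alpha$ equilibrium. At $(\tau,x)=(0,0)$ the functions $U$, $\nabla U$ and $D^2U$ vanish. Hence \eqref{eq:U} holds near this point, and $\partial_\tau U(0,0)=0$. With $d=|x|+\sqrt\tau$, it follows that
\[
|W|\le Cd^{2+\alpha},\qquad|\nabla U|\le Cd,\qquad|D^2W|\le Cd^\alpha .
\]
Let $\mathcal L_0$ be the homogeneous second-order operator with $\widehat{\mathcal L_0Y}=-A\widehat Y$. Near the origin,
\[
\partial_\tau W-\mathcal L_0W=O(|\nabla U|+|D^2W|^2)=o(d^\alpha).
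\]
The rescaled functions $r^{-2-\alpha}W(r^2\tau,rx)$ are bounded in $C^{2+\alpha}$ on compact sets. Along a sequence $r\to0$, they converge locally uniformly to a function $W^0$ on $[0,\infty)\times\R^2$ with
\[
\partial_\tau W^0=\mathcal L_0W^0,\qquad|W^0|\le Cd^{2+\alpha},\qquad W^0(0,x)=\epsilon w(\xi\cdot x)_+^{2+\alpha}.
\]

Take a smooth $\chi\ge0$ supported near $\xi$, with $\chi(\xi)>0$. Apply the tempered distribution $\widehat{W^0}(\tau,\cdot)$ to the matrix-valued test function $\chi e^{\tau A}P$, and call the result $I(\tau)$. The equation for $W^0$ shows that $I$ is constant. The test function and its derivatives decay exponentially in $\tau$, whereas $W^0$ grows polynomially. Hence $I\equiv0$.

On the other hand, near $\xi$ the distribution $\widehat{W^0}(0,\cdot)$ is carried by the ray $\{\zeta\xi:\zeta>0\}$. Its density there is a nonzero multiple of $\zeta^{-3-\alpha}w$. The projection $P$ is constant along this ray, so $I(0)$ is a nonzero multiple of $P(\xi)w$. This is a contradiction.
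\end{proof}

\subsection{Bonuses that depend on the wealth gap}

The bonus in Theorem \ref{thm:1}(ii) has limited smoothness, and the equilibrium is required to be H\"older continuous. We now remove both features for the natural class of policies. Suppose that $f$ depends only on $z=\xi\cdot x$, for instance on the gap $x_1-x_2$. Moving $x$ with $z$ fixed only adds constants to the rewards. Thus $z$ is the payoff-relevant state, and Markov perfect equilibria in the sense of Maskin and Tirole (2001) are functions of $(t,z)$.

Call a pair $(\xi,w)$ \emph{unstable} if the following conditions hold:
\begin{itemize}
\item[(a)] $\xi_1\xi_2\ne0$, and $A(\xi)$ is invertible with an eigenvalue of negative real part;
\item[(b)] $w\in\R^2$ is not in the spectral subspace of $A(\xi)$ for the eigenvalues of positive real part.
\end{itemize}
Condition (a) holds if $\xi_1\xi_2\ne0$ and $\det A(\xi)<0$, as in Proposition \ref{prop:1}. Given (a), at least one coordinate vector satisfies (b).

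\begin{theorem}\label{thm:2}
Let $(\xi,w)$ be unstable. Let $f(x)=w\varphi(\xi\cdot x)$ be a bonus such that $\varphi$ vanishes on some interval but not identically. Then for no $t_0<T$ is there an equilibrium on $[t_0,T]$ whose policies are functions of $(t,\xi\cdot x)$.
\end{theorem}

For identical agents with $\rho\le0$ and $\lambda<\lambda_c$, we may take $\xi=(1,-1)$ and $w=(1,0)$. So any nonzero smooth prize paid to Agent 1 only when he is ahead, however small, destroys all admissible Markov perfect equilibria.

The proof shows that an equilibrium would force $\varphi$ to be analytic. It uses a boundary value problem in which the anti-diffusive part is solved in the opposite time direction. Primes denote derivatives in $z$.

\begin{lemma}\label{lem:3}
Let $M$ be a real square matrix with no eigenvalue on the imaginary axis. Let $P_+$ and $P_-$ be its spectral projections for the right and left half-planes, and let $P_-v\ne0$. There is a linear operator $\mathcal S$ on functions on $[0,1]\times\R$, bounded from $L^6$ to $W^{1,2}_6$ and from $C^\alpha$ to $C^{2+\alpha}$, with the following property. If $Y$ lies in $W^{1,2}_6$ or $C^{2+\alpha}$, $Y(1,\cdot)=0$, and $Y(0,z)$ is a multiple of $v$ for every $z$, then $Y=\mathcal S(\partial_\tau Y-MY'')$.
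\end{lemma}

\begin{proof}
Choose a linear map $L$ from the range of $P_-$ to the range of $P_+$ with $LP_-v=P_+v$. Let $\mathcal SK$ be the solution of
\[
\partial_\tau Y-MY''=K,\qquad P_-Y(1,\cdot)=0,\qquad P_+Y(0,\cdot)=LP_-Y(0,\cdot).
\]
The equation for $P_-Y$ is parabolic in reversed time, and we solve it first. We then solve the forward parabolic equation for $P_+Y$. Existence, uniqueness and the bounds follow from \eqref{eq:iso}. Any $Y$ as in the statement satisfies both boundary conditions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Translate $z$ so that $0$ is an endpoint of a maximal interval on which $\varphi$ vanishes. Then $\varphi(0)=\varphi'(0)=\varphi''(0)=0$, and $\varphi$ is not analytic at $0$. Suppose that an equilibrium of the stated form exists. By uniqueness in law, $U$ is a function of $(\tau,z)$.

Write $A=A(\xi)$ and $\mathbf A=\mathbf A(\xi)$. Since $A$ is real, $2\times2$ and satisfies (a), neither matrix has an eigenvalue on the imaginary axis. Lemma \ref{lem:3} therefore applies to $(A,w)$. It also applies to $(\mathbf A,(w,w))$, because $\mathbf A$ is block lower triangular.

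\emph{Step 1: $W''$ is continuous.} By Lemma \ref{lem:2}, $U'$ is locally H\"older continuous up to $\tau=0$, and almost everywhere
\[
\xi_i^2W_i''=\gamma_i(1+\xi_iG_i')^2-\lambda_i/\sigma_i .
\]
Hence $W''$ is continuous up to $\tau=0$, and \eqref{eq:FOC} holds everywhere. Both $U'$ and $W''$ vanish at the origin. Near the origin, therefore, $\pi=\mathfrak p$ and $\partial_\tau W=F^W(U',W'')$. The derivative of $F^W$ in its second argument at $0$ is $A$.

\emph{Step 2: $U\in C^{2+\alpha}$ near the origin, with $\alpha=1/2$.} Let $\delta_h$ be the difference quotient in $z$, and put $Y=\delta_hW$. Then
\[
\partial_\tau Y=(A+E_1)Y''+E_0\,\delta_hU'.
\]
Here $E_0$ is bounded, and $E_1$ is as small as we wish near the origin, uniformly for small $h$. Take a smooth cutoff $\chi$, equal to $1$ near the origin, on whose support $|E_1|\,\|\mathcal S\|\le1/2$. We get
\[
\partial_\tau(\chi Y)-A(\chi Y)''=E_1(\chi Y)''+K_h .
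\]
The remainder $K_h$ involves only $Y$, $Y'$ and $\delta_hU'$. It is bounded in $L^6$, uniformly in $h$, because $U\in W^{1,2}_{6,\mathrm{loc}}$. Since $\chi Y(0,z)$ is a multiple of $w$, Lemma \ref{lem:3} gives $\|\chi Y\|_{W^{1,2}_6}\le2\|\mathcal S\|\,\|K_h\|_{L^6}$.

Letting $h\to0$, we obtain $W'\in W^{1,2}_6$ near the origin. The Sobolev embedding in one space dimension gives $W''\in C^{1/2}$ there. Consequently $W\in C^{2+\alpha}$, $\varphi\in C^{2+\alpha}$ and $\pi\in C^\alpha$ locally. The local Schauder estimate for the scalar equations in \eqref{eq:HJB} now gives $G\in C^{2+\alpha}$ near the origin.

\emph{Step 3: analyticity.} Put $U^r(\tau,z)=r^{-2}U(r^2\tau,rz)$ and $F_r(p,q)=F(rp,q)$. Then $\partial_\tau U^r=F_r((U^r)',(U^r)'')$. The functions $U,U',U''$ and $\partial_\tau U$ vanish at the origin. So $U^r$ has norm $O(r^\alpha)$ in $C^{2+\alpha}([0,1]\times[-2,2])$.

Let $\chi_1\in C_c^\infty([0,1)\times(-2,2))$ equal $1$ near $\mathcal Q=[0,\frac12]\times[-1,1]$. Define
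\[
Y=\chi_1U^r,\qquad K=\partial_\tau Y-F_r(Y',Y'').
\]
Then $\|Y\|_{C^{2+\alpha}}+\|K\|_{C^\alpha}=O(r^\alpha)$, and $K=0$ on $\mathcal Q$.

Choose $\chi_0\in C_c^\infty([0,\frac12)\times(-1,1))$ with $\chi_0(0,0)=1$. For small real $\zeta$, set
\[
Y_\zeta(\tau,z)=Y(\tau,z+\zeta\chi_0(\tau,z)),\qquad D_\zeta=(1+\zeta\chi_0')^{-1}\partial_z .
\]
This change of variables maps $\mathcal Q$ onto itself and is the identity elsewhere, so it leaves $K$ unchanged. It also preserves the conditions at $\tau=0$ and $\tau=1$. By the chain rule and Lemma \ref{lem:3} for $(\mathbf A,(w,w))$,
\begin{equation}\label{eq:fix}
Y_\zeta=\mathcal S\big(N_\zeta(Y_\zeta)+K\big),
\end{equation}
where
\[
N_\zeta(Z)=F_r(D_\zeta Z,D_\zeta^2Z)-\mathbf AZ''+\zeta(\partial_\tau\chi_0)D_\zeta Z .
\]

Now let $Z$ and $\zeta$ be complex, with $\|Z\|_{C^{2+\alpha}}\le\delta$, $|\zeta|\le\delta$ and $r\le\delta$. Since $C^\alpha$ is a Banach algebra, $N_\zeta(Z)$ is holomorphic in $(\zeta,Z)$. It vanishes at $Z=0$, and its Lipschitz constant in $Z$ is $O(\delta)$. Fix $\delta$ so that $\mathcal SN_\zeta$ has Lipschitz constant at most $1/2$. Then fix $r$ so small that $\|\mathcal SK\|\le\delta/4$ and $\|Y_\zeta\|\le\delta$ for real $|\zeta|\le\delta$.

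Equation \eqref{eq:fix} has a unique solution in the ball of radius $\delta$, and this solution is holomorphic in $\zeta$. For real $\zeta$ it equals $Y_\zeta$. Therefore
\[
\zeta\mapsto Y_\zeta(0,0)=r^{-2}\varphi(r\zeta)\,(w,w)
\]
is real analytic near $0$. This contradicts the choice of the origin.
\end{proof}

\section{Learning the equilibrium}\label{sec:5}

RL algorithms work on a time grid. Let $\Delta=T/N\le1$. In the \emph{$\Delta$-game}, each agent chooses a distribution at each date $n\Delta$ and keeps it for one period, during which $X$ follows \eqref{eq:X}. We require $\pi_i\in\mathcal K_i$, where $\mathcal K_i\subset\R\times(0,\infty)$ is a fixed compact rectangle with $\pi_i^*$ in its interior.

In an \emph{equilibrium}, after every history the two current choices are best responses to each other for the criteria $J_i$, given later play. No regularity or Markov property is imposed. The distributions again have the form \eqref{eq:shape}, so we keep track of $\pi$ only.

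In this section bonuses are $2\pi\mathbb Z^2$-periodic, and
\[
\|f\|_{(\nu)}=\sum_{\eta\in\mathbb Z^2}|\eta|^\nu|\hat f(\eta)|.
\]
All constants are independent of $\Delta$.

\subsection{One step of backward induction}

For a finite sequence $u=(u_n)$ of periodic functions, define
\[
\|u\|=\sum_\eta\max_n|\hat u_n(\eta)|,\qquad
\nm u=\sum_\eta\omega(\eta)\max_n|\hat u_n(\eta)|,\qquad \omega(\eta)=\min(|\eta|^2,\Delta^{-1}).
\]
A single function is a sequence of length one. The first norm makes the sequences a Banach algebra under termwise multiplication, and it dominates the supremum norm. The second ignores additive constants, which do not affect any policy. We write
\[
\psi_\pi(\eta)=\mathrm i\,b(\pi)\cdot\eta-\tfrac12\eta^\top\Sigma(\pi)\eta,\qquad\psi=\psi_{\pi^*},\qquad y=\tfrac12\Delta a(\eta).
\]

\begin{lemma}\label{lem:4}
There is $\epsilon_0>0$ with the following property. Suppose that, up to constants, the continuation functions are $V_i=\ell_i\cdot x+W_i$ and $g_i=\ell_i\cdot x+G_i$, with $\nm U\le\epsilon_0$. Then the one-period game has a unique equilibrium $\hat\pi(x)$ at every $x$. This equilibrium and the function $U^+$ at the preceding date are
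\[
\hat\pi=\pi^*+L_\Delta U+\mathcal N_0(U),\qquad U^+=M_\Delta U+\Delta\,\mathcal N_1(U).
\]
The operators $L_\Delta$ and $M_\Delta$ are Fourier multipliers. We have $\|L_\Delta U\|\le C\nm U$ and, for $\eta\ne0$,
\begin{equation}\label{eq:mult}
\begin{aligned}
\Delta L_\Delta(\eta)&=-\Delta e^{\Delta\psi(\eta)}(R(\eta),0)+O\big(\sqrt{\Delta y}\,(1+y)e^{-y}\big),\\
M_\Delta(\eta)&=e^{\Delta\psi(\eta)}(I+\Delta\mathbf B(\eta))+O\big(\sqrt{\Delta y}\,(1+y)e^{-y}\big).
\end{aligned}
\end{equation}
For $l=0,1$, we have $\mathcal N_l(0)=0$ and
\begin{equation}\label{eq:quad}
\|\mathcal N_l(U)-\mathcal N_l(\tilde U)\|\le C(\nm U+\nm{\tilde U})\,\nm{U-\tilde U}.
\end{equation}
The same estimates hold termwise for sequences of any length.
\end{lemma}

\begin{proof}
Let $\mathcal P_\pi$ be the Gaussian transition operator, with multiplier $e^{\Delta\psi_\pi}$. By the law of total variance and Gaussian integration by parts, Agent $i$ maximizes $Q_i(\pi)+q_i(\pi;U)$, where
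\[
q_i=\frac{\mathcal P_\pi W_i-W_i}\Delta-\gamma_i\ell_i^\top\Sigma(\pi)\mathcal P_\pi\nabla G_i-\frac{\gamma_i}{2\Delta}\big(\mathcal P_\pi(G_i^2)-(\mathcal P_\pi G_i)^2\big).
\]
Put $r_i=\Delta^{-1}(\mathcal P_\pi G_i-G_i)$. For $\pi$ in a fixed complex neighborhood of $\mathcal K_1\times\mathcal K_2$, we have $\mathrm{Re}\,\Delta\psi_\pi(\eta)\le C-c\Delta|\eta|^2$. Also $\omega\ge1$ on $\mathbb Z^2\setminus\{0\}$. It follows that
\begin{gather*}
\Delta^{-1}|e^{\Delta\psi_\pi(\eta)}-1|+|\eta|\,|e^{\Delta\psi_\pi(\eta)}|\le C\omega(\eta),\\
\Delta^{-1}|e^{\Delta\psi_\pi(\eta+\eta')}-e^{\Delta\psi_\pi(\eta)+\Delta\psi_\pi(\eta')}|\le C\min(|\eta||\eta'|,\Delta^{-1})\le C\omega(\eta)\omega(\eta').
\end{gather*}
Thus $q_i$ and $r_i$ are holomorphic in $(\pi,U)$, and $\|q_i\|+\|r_i\|\le C\nm U$ for $\nm U\le1$. By Cauchy's estimates, their derivatives in $\pi$ of any fixed order obey the same kind of bound.

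For small $\nm U$, the function $Q_i+q_i$ is strictly concave in $\pi_i$. So the equilibria are the fixed points of
\[
\pi\mapsto\Big(\mathrm{proj}_{\mathcal K_i}\big(\pi_i+\gamma_i^{-1}\nabla_{\pi_i}(Q_i+q_i)\big)\Big)_{i=1,2}.
\]
We have $\pi_i+\gamma_i^{-1}\nabla_{\pi_i}Q_i=(\theta_i/\gamma_i+k_i\rho\mu_j,\,s_i)$. In the norm $\max_i|\pi_i|$, the map is therefore a contraction with constant at most $\max_ik_i+C\nm U<1$. Hence the equilibrium is unique.

Expand $q_i$ and $r_i$ in power series in $\pi-\pi^*$. We may then substitute for $\delta\pi=\pi-\pi^*$ any small element of the Banach algebra. The first-order conditions read
\begin{equation}\label{eq:dFOC}
\gamma_i(\delta\mu_i-k_i\rho\,\delta\mu_j,\ \delta\sigma_i)=\nabla_{\pi_i}q_i(\pi^*+\delta\pi;U).
\end{equation}
By contraction they have a small solution $\delta\pi$, which is holomorphic in $U$ and satisfies $\|\delta\pi\|\le C\nm U$. For real $U$ it is real and gives an interior point, so $\hat\pi=\pi^*+\delta\pi$. Up to constants,
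\[
\frac{W_i^+-W_i}\Delta=Q_i(\hat\pi)-Q_i(\pi^*)+q_i(\hat\pi;U),\qquad
\frac{G_i^+-G_i}\Delta=(b(\hat\pi)-b(\pi^*))\cdot\ell_i+r_i(\hat\pi;U).
\]
The right sides and $\delta\pi$ are bounded holomorphic functions of $U$ on a fixed ball, and they vanish at $0$. Subtracting their linear parts and using Cauchy's estimates gives \eqref{eq:quad}.

Finally, $\nabla_{\pi_i}\psi_\pi(\eta)=-(p_i(\eta),s_i\eta_i^2)+O(|\eta|)$ at $\pi^*$. The linear term in $G_i$ contributes $O(|\eta|(1+y)e^{-y})$ to \eqref{eq:dFOC}. Since $\Delta|\eta|\le C\sqrt{\Delta y}$, this proves the first line of \eqref{eq:mult}. The second line follows from $M_\Delta=e^{\Delta\psi}I+\Delta EL_\Delta+O(\Delta|\eta|e^{-y})$.
\end{proof}

Let $U_n$ denote the function $U$ at date $T-n\Delta$, and put $\mathbf f=(f,f)$. As long as Lemma \ref{lem:4} applies, backward induction determines the equilibrium uniquely, and
\begin{equation}\label{eq:duh}
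U_n=M_\Delta^n\mathbf f+\Delta\sum_{l<n}M_\Delta^{n-1-l}\mathcal N_1(U_l).
\end{equation}
In particular, $\pi^*$ is the only equilibrium for $f=0$.

\subsection{Sensitivity to the rewards}

\begin{theorem}\label{thm:3}
(i) Suppose that $\kappa_d<1$. There are $\epsilon_1,C>0$ such that, for every $\Delta$ and every periodic bonus with $\|f\|_{(2)}\le\epsilon_1$, the $\Delta$-game has a unique equilibrium $\pi^f$. For any two such bonuses,
\[
\sup_{n,x}|\pi^f(n\Delta,x)-\pi^{\tilde f}(n\Delta,x)|\le C\|f-\tilde f\|_{(2)}.
\]

(ii) Suppose that $\kappa_d>1$. There are $c,C,\delta_*>0$ such that for every small $\Delta$ there is a periodic bonus
\[
f_\Delta(x)=w_\Delta\cos(\eta_\Delta\cdot x),\qquad|w_\Delta|\le e^{-c/\Delta},\qquad 0<|\eta_\Delta|\le C\Delta^{-1/2},
\]
whose $\Delta$-game has a unique equilibrium, and this equilibrium satisfies $\sup_x|\pi^{f_\Delta}(0,x)-\pi^*|\ge\delta_*$.
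\end{theorem}

\begin{proof}
(i) Fix $\epsilon>0$ with $\kappa_d+2\epsilon<1$. We have $\Delta\mathbf B(\eta)=y\widehat{\mathbf B}$, where $\widehat{\mathbf B}=2\mathbf B(\eta)/a(\eta)$ is bounded in $\eta$ and has its eigenvalues in $\Lambda\cup\{0\}$. Put $\widehat{\mathbf B}$ in Schur form, and apply a fixed diagonal scaling that makes the off-diagonal part smaller than $\epsilon$. This gives a norm $|\cdot|_\eta$, equivalent to the Euclidean norm uniformly in $\eta$, such that
\[
|I+y\widehat{\mathbf B}|_\eta\le e^{\kappa_dy}+\epsilon y\le e^{(\kappa_d+\epsilon)y}.
\]
By Young's inequality, $C\sqrt{\Delta y}\,(1+y)\le C'\Delta+e^{\epsilon y}-1$. Thus \eqref{eq:mult} gives
\[
|M_\Delta(\eta)|_\eta\le e^{C'\Delta-(1-\kappa_d-2\epsilon)y}.
\]
For $n\le N$ and $\eta\ne0$ it follows that
\[
|M_\Delta(\eta)^n|\le Ce^{-cn\Delta|\eta|^2},\qquad \Delta\sum_{n\le N}|M_\Delta(\eta)^n|\le\frac C{\omega(\eta)}.
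\]
So the right side of \eqref{eq:duh}, viewed as a sequence, has $\nm\cdot$-norm at most $C\|f\|_{(2)}+C\|\mathcal N_1(U)\|$. The analogous bound holds for differences. By \eqref{eq:quad}, the right side is a contraction on a small ball of fixed radius. Its fixed point satisfies $\nm{U^f-U^{\tilde f}}\le C\|f-\tilde f\|_{(2)}$, and Lemma \ref{lem:4} gives the claim.

(ii) \emph{Step 1: the linear growth rate.} For $\zeta\in\R^2$ define
\[
L^0(\zeta)=-e^{-a(\zeta)/2}(R(\zeta),0),\qquad
M^0(\zeta)=e^{-a(\zeta)/2}(I+\mathbf B(\zeta))=e^{-a(\zeta)/2}I+EL^0(\zeta).
\]
By \eqref{eq:mult}, uniformly in $\eta\neq0$,
\[
M_\Delta(\eta)=M^0(\sqrt\Delta\,\eta)+O(\sqrt\Delta),\qquad \Delta L_\Delta(\eta)=L^0(\sqrt\Delta\,\eta)+O(\sqrt\Delta).
\]
The function $M^0$ is continuous and vanishes at infinity. Since $\kappa_d>1$, its spectral radius has a maximum $\varrho>1$, attained at some $\zeta_*\ne0$. Choose $\varrho_0\in(\sqrt\varrho,\varrho)$ that is not the modulus of an eigenvalue of $M^0(\zeta_*)$, and choose $\varrho_1\in(\varrho,\varrho_0^2)$.

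The spectral radius formula gives $n_1$ with $\sup_\zeta|M^0(\zeta)^{n_1}|<\varrho_1^{n_1}$. For small $\Delta$ we therefore have
\begin{equation}\label{eq:pow}
\sup_{\eta\ne0}|M_\Delta(\eta)^n|\le C\varrho_1^n\qquad\text{for all }n .
\end{equation}

\emph{Step 2: the growing mode.} Choose $\eta_\Delta\in\mathbb Z^2$ with $\sqrt\Delta\,\eta_\Delta\to\zeta_*$. Then $M_*:=M_\Delta(\eta_\Delta)\to M^0(\zeta_*)$ and $\omega(\eta_\Delta)\asymp\Delta^{-1}$. Let $P$ and $P^0$ be the spectral projections of $M_*$ and $M^0(\zeta_*)$ for the eigenvalues of modulus greater than $\varrho_0$. Thus $P\to P^0$.

These eigenvalues of $M^0(\zeta_*)$ belong to its upper left block. So there is a coordinate vector $w\in\R^2$ such that $\mathbf w=(w,w)$ satisfies $P^0\mathbf w\ne0$. Put $d_n=|M_*^nP\mathbf w|$. The resolvents of $M_*$ are uniformly bounded near the circle of radius $\varrho_0$. Contour integration therefore gives $\varrho_2<\varrho_0$ such that, for small $\Delta$ and $l\le n$,
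\begin{equation}\label{eq:split}
d_l\le C\varrho_0^{\,l-n}d_n,\qquad d_n\ge c\varrho_0^n,\qquad|M_*^n(I-P)\mathbf w|\le C\varrho_2^n .
\end{equation}

\emph{Step 3: the nonlinear evolution.} Set $n=N-1$ and $w_\Delta=\delta\Delta w/d_n$, where $\delta>0$ is a small constant. Then $|w_\Delta|\le e^{-c/\Delta}$. By \eqref{eq:split}, we have $\nm{M_\Delta^l\mathbf f}\le C_1\delta\varrho_0^{\,l-n}$ for $l\le n$.

Because $\omega\le\Delta^{-1}$, \eqref{eq:quad} implies $\nm{\Delta\mathcal N_1(U_l)}\le C\nm{U_l}^2$. Suppose that $\nm{U_{l'}}\le2C_1\delta\varrho_0^{\,l'-n}$ for all $l'<l$. Then \eqref{eq:duh}, \eqref{eq:pow} and $\varrho_1<\varrho_0^2$ give
\begin{equation}\label{eq:err}
\nm{U_l-M_\Delta^l\mathbf f}\le C\delta^2\sum_{l'<l}\varrho_1^{\,l-1-l'}\varrho_0^{\,2(l'-n)}\le C_2\delta^2\varrho_0^{\,2(l-n)}.
\end{equation}
For small $\delta$ this closes the induction and keeps $\nm{U_l}\le\epsilon_0$ for all $l\le n$. Hence the equilibrium is unique at all $N$ dates.

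\emph{Step 4: the policy moves.} On the kernel of $L^0(\zeta_*)$, the matrix $M^0(\zeta_*)$ acts as the scalar $e^{-a(\zeta_*)/2}<1$. So $L^0(\zeta_*)$ is injective on the range of $P^0$. Together with \eqref{eq:split}, this gives $|\Delta L_\Delta(\eta_\Delta)M_*^n\mathbf w|\ge cd_n$ for small $\Delta$.

The policy at date $0$ is $\pi^*+L_\Delta U_n+\mathcal N_0(U_n)$. By \eqref{eq:quad} and \eqref{eq:err}, its Fourier coefficient at $\eta_\Delta$ has modulus at least $c\delta-C\delta^2$. Fixing $\delta$ small completes the proof.
\end{proof}

\subsection{Sample complexity}

Suppose that everything except the bonus is known. In each episode a learner chooses an initial state and the policies of both agents, possibly using earlier observations. The learner then sees the path of $X$ on the grid and the rewards $Z_1,Z_2$, each with an independent standard normal error. The aim is to estimate the equilibrium policy at date $0$. The error of an estimate $\tilde\pi$ is $\sup_x|\tilde\pi(x)-\pi^f(0,x)|$.

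Fix $\nu>2$. Let $\mathcal F_\epsilon$ be the set of periodic bonuses with mean zero and $\|f\|_{(\nu)}\le\epsilon$.

\begin{theorem}\label{thm:4}
(i) Suppose that $\kappa_d<1$ and $\epsilon\le\min(1,\epsilon_1/2)$. There is an algorithm whose expected error after $n$ episodes is at most $Cn^{-(\nu-2)/(2\nu+4)}$, for all $f\in\mathcal F_\epsilon$ and all $\Delta$.

(ii) Suppose that $\kappa_d>1$ and $\epsilon>0$. For small $\Delta$, the bonuses $0$ and $f_\Delta$ belong to $\mathcal F_\epsilon$ and have unique equilibria. Every algorithm that uses at most $e^{c/\Delta}$ episodes has expected error at least $\delta_*/4$ for one of them.
\end{theorem}

\begin{proof}
(i) Draw each initial state uniformly from $[0,2\pi)^2$ and play $\pi^*$. Then $X(T)$ is uniform modulo $2\pi\mathbb Z^2$. Empirical averages estimate each $\hat f(\eta)$ with root mean square error at most $Cn^{-1/2}$. Let $\tilde f$ be the trigonometric polynomial with these coefficients for $0<|\eta|\le r$. Then
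\[
\E\|\tilde f-f\|_{(2)}\le Cr^4n^{-1/2}+\epsilon r^{2-\nu}.
\]
Take $r=n^{1/(2\nu+4)}$. If $\|\tilde f\|_{(2)}>\epsilon_1$, replace $\tilde f$ by $0$, which does not increase $\|\tilde f-f\|_{(2)}$. Output $\pi^{\tilde f}(0,\cdot)$ and apply Theorem \ref{thm:3}(i).

(ii) We have $\|f_\Delta\|_{(\nu)}\le C\Delta^{-\nu/2}e^{-c/\Delta}\to0$. Given the learner's choices, the law of the path does not depend on the bonus. By the chain rule, the Kullback--Leibler divergence between the two laws of all observations is at most $n|w_\Delta|^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two targets are at distance at least $\delta_*$. Hence the two expected errors sum to at least $\delta_*/2$, by Le Cam's two-point argument (Tsybakov, 2009, Chapter 2).
\end{proof}

For identical agents with independent assets, Proposition \ref{prop:1} shows that case (i) holds for $\lambda>\lambda_c$ and case (ii) for $\lambda<\lambda_c$, where $\lambda_c^2=\theta^2(k^2+k-1)^+/(1-k^2)$. The learner has the same freedom to experiment in both cases. The exploration weight acts on the equilibrium being learned, and not on the information in the data.

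\section{Conclusion}\label{sec:6}

In the mean-variance game with relative performance, exploration has a structural role. When $\kappa_c>1$, an arbitrarily small change of the rewards can remove every H\"older feedback equilibrium. When $\kappa_d>1$, the equilibrium of the discretized game is exponentially sensitive to the rewards and exponentially costly to learn. When the indices are below one, which enough exploration always achieves, the equilibrium depends on small bonuses in a Lipschitz way.

Our results concern exact equilibria in markets with constant coefficients. They do not exclude approximate equilibria, or rougher or history-dependent equilibria in continuous time. We have not treated the borderline cases $\kappa_c=1$ and $\kappa_d=1$, and we do not claim that the exponent in Theorem \ref{thm:4}(i) is optimal. Large bonuses in the stable regime and markets with a stochastic factor remain open.

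\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Angenent, S. B. (1990). Nonlinear analytic semiflows. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 115, 91--107.

Basak, S. and Chabakauri, G. (2010). Dynamic mean-variance asset allocation. \emph{Rev. Financ. Stud.} 23, 2970--3016.

Bensoussan, A. and Frehse, J. (2000). Stochastic games for $N$ players. \emph{J. Optim. Theory Appl.} 105, 543--565.

Bj\"ork, T., Khapko, M. and Murgoci, A. (2017). On time-inconsistent stochastic control in continuous time. \emph{Finance Stoch.} 21, 331--360.

Bressan, A. and Shen, W. (2004). Semi-cooperative strategies for differential games. \emph{Internat. J. Game Theory} 32, 561--593.

Cao, F. and Wang, Z. (2026). Time-inconsistent MDPs with entropy regularization: equilibrium existence and policy iteration. arXiv:2608.20811.

Crandall, M. G., Fok, K., Kocan, M. and \'Swi\k{e}ch, A. (1998). Remarks on nonlinear uniformly parabolic equations. \emph{Indiana Univ. Math. J.} 47, 1293--1326.

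Cui, K. and Koeppl, H. (2021). Approximately solving mean field games via entropy-regularized deep reinforcement learning. \emph{Proc. AISTATS}.

Dai, M., Dong, Y. and Jia, Y. (2023). Learning equilibrium mean-variance strategy. \emph{Math. Finance} 33, 1166--1212.

Duchon, J. and Robert, R. (1988). Global vortex sheet solutions of Euler equations in the plane. \emph{J. Differential Equations} 73, 215--224.

Escher, J., Pr\"uss, J. and Simonett, G. (2003). A new approach to the regularity of solutions for parabolic equations. In \emph{Evolution Equations}, Dekker.

Espinosa, G.-E. and Touzi, N. (2015). Optimal investment under relative performance concerns. \emph{Math. Finance} 25, 221--257.

Frei, C. and dos Reis, G. (2011). A financial market with interacting investors: does an equilibrium exist? \emph{Math. Financ. Econ.} 4, 161--182.

Guo, J., Han, X., Wang, H. and Yuen, K. C. (2025). A non-zero-sum game with reinforcement learning under mean-variance framework. arXiv:2502.04788.

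Guo, Y. and Strauss, W. A. (1995). Instability of periodic BGK equilibria. \emph{Comm. Pure Appl. Math.} 48, 861--894.

Han, X., Wang, R. and Zhou, X. Y. (2023). Choquet regularization for continuous-time reinforcement learning. \emph{SIAM J. Control Optim.} 61, 2777--2801.

Huang, Y.-J., Yu, X. and Zhang, K. (2026). Policy iteration achieves regularized equilibrium under time inconsistency. arXiv:2603.06145.

Lacker, D. and Zariphopoulou, T. (2019). Mean field and $n$-agent games for optimal investment under relative performance criteria. \emph{Math. Finance} 29, 1003--1038.

Ladyzhenskaya, O. A., Solonnikov, V. A. and Ural'tseva, N. N. (1968). \emph{Linear and Quasi-linear Equations of Parabolic Type}. AMS.

Lebeau, G. (2002). R\'egularit\'e du probl\`eme de Kelvin--Helmholtz pour l'\'equation d'Euler 2d. \emph{ESAIM Control Optim. Calc. Var.} 8, 801--825.

Lei, Q. and Pun, C. S. (2021). Nonlocality, nonlinearity, and time inconsistency in stochastic differential games. arXiv:2112.14409.

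Liu, F., Cai, J., Lemieux, C. and Wang, R. (2020). Convex risk functionals: representation and applications. \emph{Insurance Math. Econom.} 90, 66--79.

Maskin, E. and Tirole, J. (2001). Markov perfect equilibrium I: observable actions. \emph{J. Econom. Theory} 100, 191--219.

M\'etivier, G. (2005). Remarks on the well-posedness of the nonlinear Cauchy problem. \emph{Contemp. Math.} 368, 337--356.

Solonnikov, V. A. (1965). On boundary value problems for linear parabolic systems of differential equations of general form. \emph{Proc. Steklov Inst. Math.} 83.

Stroock, D. W. and Varadhan, S. R. S. (1979). \emph{Multidimensional Diffusion Processes}. Springer.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Wang, H., Zariphopoulou, T. and Zhou, X. Y. (2020). Reinforcement learning in continuous time and space: a stochastic control approach. \emph{J. Mach. Learn. Res.} 21(198), 1--34.

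Wu, S. (2006). Mathematical analysis of vortex sheets. \emph{Comm. Pure Appl. Math.} 59, 1065--1206.
\par}

\end{document}
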